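# Exact Recovery by Bilateral Tensor Low-Rank Representation under Nearly Optimal Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral tensor low-rank representation (BTLRR) denoises a tensor by representing it through both its samples and its features. Ding, Zhao, Yang, Zhou, and Ng expressed the solutions of noisy BTLRR through those of a second nonconvex problem, which leaves open whether they return the clean data. We prove that they do and determine the whole solution set. The clean tensor is fixed and need only satisfy standard incoherence. Entries are corrupted independently at any rate below $1/2$, with values chosen adversarially under an $\ell_1$ budget on each slice. The rate $1/2$ is optimal. For tensors with $N$ entries and polynomially related dimensions, our conditions on the incoherence, the budget, and the regularization parameter are each optimal up to a factor $O((\log\log N)^3)$. We also show that, near the solution, the convex BTLRR model squares the error of its dictionary.

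**Key words.** bilateral tensor low-rank representation, exact recovery, global optimality, robust principal component analysis, generic chaining

**MSC codes.** 15A69, 62H25, 68U10, 90C26

## 1. Introduction

Low-rank self-representation is a standard tool for denoising and clustering images. Low-rank representation (LRR) [14] writes each sample as a combination of the samples. Latent LRR (LatLRR) [15] adds a representation on the feature side, and tensor LRR (TLRR) [22] keeps the multidimensional shape of the samples. Ding et al. [7] combined the last two in bilateral tensor low-rank representation (BTLRR). For a corrupted tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, their model is

$$
\min_{\mathcal Z,\mathcal L,\mathcal E}\ \|\mathcal Z\|_*+\|\mathcal L\|_*+\lambda\|\mathcal E\|_1
\quad\text{s.t.}\quad
\mathcal X=(\mathcal X-\mathcal E)*\mathcal Z+\mathcal L*(\mathcal X-\mathcal E)+\mathcal E. \tag{1.1}
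$$

Their main result [7, Theorem 3.3] constructs minimizers of (1.1), under a full-rank assumption, from a minimizer of

$$
\min_{\mathcal A}\ \operatorname{rank}(\mathcal A)+\lambda\|\mathcal X-\mathcal A\|_1. \tag{1.2}
$$

Suppose that $\mathcal X=\mathcal X_0+\mathcal E_0$ with $\mathcal X_0$ of low rank and $\mathcal E_0$ sparse. That theorem does not say whether (1.1) returns $\mathcal E_0$, because the minimizer of (1.2) is itself unknown. The guarantee for convex tensor robust principal component analysis (TRPCA) [16] does not fill this gap. It allows errors of any size, whereas (1.2) prefers to absorb an error larger than $1/\lambda$ by raising the rank. Recovery by (1.1) therefore needs conditions of its own. A proof must also exclude competitors of every rank and every coherence.

The contributions of this paper are the following.

- We prove that the minimizers of (1.1) are exactly the triples with $\mathcal E=\mathcal E_0$ and with $(\mathcal Z,\mathcal L)$ given in closed form by $\mathcal X_0$ (Theorem 3.3). The full-rank assumption is not needed, and recovery is stable under dense noise.
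- We show that every condition of this theorem is optimal or nearly optimal (Theorem 3.5).
- We show that repeatedly solving the convex model of [7] converges locally and quadratically to the global solution of (1.1) (Theorem 4.1).

Section 2 fixes the notation and reviews earlier work. Section 3 states the recovery theorem and its converse, section 4 treats the convex model, and section 5 concludes. The proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

Calligraphic letters denote real third-order tensors. The matching bold letter is the block circulant matrix, $\boldsymbol A=\mathtt{bcirc}(\mathcal A)$. This correspondence turns the tensor-tensor product $*$, the transpose, and the pseudoinverse into the usual matrix operations [12, 22].

The norms $\|\mathcal A\|_1$, $\|\mathcal A\|_F$, $\|\mathcal A\|_\infty$ and the inner product are entrywise, so $\|\mathcal A\|_F^2=\|\boldsymbol A\|_F^2/n_3$. The spectral norm, nuclear norm, and trace are

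$$\|\mathcal A\|=\|\boldsymbol A\|,\qquad \|\mathcal A\|_*=\|\boldsymbol A\|_*/n_3,\qquad \operatorname{tr}\mathcal A=\operatorname{tr}\boldsymbol A/n_3 .$$

A *slice* means a horizontal or a lateral slice. Each horizontal slice corresponds to $n_3$ rows of $\boldsymbol A$, and each of these rows lists the entries of the slice once. The same holds for lateral slices and columns. We write $e=(i,j,k)$ for a position and $\mathfrak e_e$ for the unit tensor at $e$. We put $N=n_1n_2n_3$ and assume $N\ge16$ in the theorems. The letter $C$ denotes absolute constants.

### 2.2. Preliminaries

**Definition 2.1 (average rank [16]).** The average rank is $\operatorname{rank}_a(\mathcal A)=\operatorname{rank}(\boldsymbol A)/n_3$. It is at most the tubal rank, with equality when all frontal slices have the same rank in the Fourier domain.

**Definition 2.2 (slice norm).** $\|\mathcal A\|_{\rm sl}$ is the largest $\ell_1$ norm of a slice of $\mathcal A$. By the Schur test, $\|\mathcal A\|\le\|\mathcal A\|_{\rm sl}\le\|\mathcal A\|_1$.

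Fix a clean tensor $\mathcal X_0\ne0$. Let $r=\operatorname{rank}_a(\mathcal X_0)$, let $\sigma$ be the smallest nonzero singular value of $\boldsymbol X_0$, and put $\mathcal P=\mathcal X_0*\mathcal X_0^\dagger$ and $\mathcal Q=\mathcal X_0^\dagger*\mathcal X_0$.

**Definition 2.3 (incoherence and signal scales).** Set
$$\nu_1=\max_i\|\mathcal P(:,i,:)\|_F,\qquad \hat\nu_1=\max_i\|\mathcal P(:,i,:)\|,$$
and define $\nu_2,\hat\nu_2$ from $\mathcal Q$ in the same way. Set
$$
D=\frac{\sigma}{\hat\nu_1\hat\nu_2},\qquad
D_\star=\inf_{\operatorname{rank}_a(\mathcal A)<r}\frac{\|\mathcal A-\mathcal X_0\|_1}{r-\operatorname{rank}_a(\mathcal A)} .
$$

Standard $\mu$-incoherence reads $\nu_1^2\le\mu r/n_1$ and $\nu_2^2\le\mu r/n_2$. The quantity $\hat\nu_1$ takes a maximum over frequencies where $\nu_1$ takes a quadratic mean, so the two agree for matrices. Since $\|\mathcal P\|_F^2=r\ge1/n_3$, we have $N^{-1/2}\le\nu_1\le\hat\nu_1\le1$, and likewise for $\nu_2$. In particular, $D\le N\sigma$.

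Factoring $\mathfrak e_e$ into a lateral slice times a horizontal slice gives
$$
\begin{gathered}
\|\mathcal P*\mathfrak e_e\|_F\le\nu_1,\qquad \|\mathfrak e_e*\mathcal Q\|_F\le\nu_2,\\
\|\mathcal P*\mathfrak e_e*\mathcal Q\|_F\le\hat\nu_1\nu_2,\qquad \|\mathcal P*\mathfrak e_e*\mathcal Q\|_*\le\nu_1\nu_2 .
\end{gathered}\tag{2.1}
$$
Hence, for every $\mathcal H$,
$$\|\mathcal P*\mathcal H*\mathcal Q\|_*\le\sigma\|\mathcal H\|_1/D. \tag{2.2}$$
For $\mathcal H=\mathcal A-\mathcal X_0$, the left side is at least $\sigma(r-\operatorname{rank}_a(\mathcal A))$ by the Eckart–Young–Mirsky theorem. Therefore $D_\star\ge D$.

**Definition 2.4 (corruption model).** The random set $\Omega$ contains each position independently with probability $p$. Given $\beta>0$, a tensor $\mathcal E_0$ is *admissible* if it is supported in $\Omega$ and $\|\mathcal E_0\|_{\rm sl}\le\beta$. Its values may depend on $\mathcal X_0$ and on all of $\Omega$.

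### 2.3. Related works

**2.3.1. Matrix-based methods.** Zhang, Lin, and Zhang [20] found all solutions of noiseless LatLRR. Zhang, Lin, Zhang, and Gao [21] proved the equivalence of (1.1) and (1.2) for matrices. Convex robust PCA is exact for errors of any size [4], and even for dense errors with random signs [8]. These two guarantees concern a different objective. They also assume joint incoherence, which is an entrywise bound on the product of the left and right singular vector matrices.

For the nonconvex $\ell_1$ loss at known rank, Li et al. [13] proved global optimality of the true matrix under Gaussian measurements. For entrywise corruption, the closest result we know is that of Gong, Lai, and Ma [9]. They prove *local* optimality at known rank when $p\lesssim1/\log N$ and $\mu r^2\lesssim\min(n_1,n_2)/\log^2N$. They ask about nearly linear rank, and they note that global optimality fails for unrestricted errors. Our results locate, nearly sharply, the error size up to which global optimality holds. They do not require the rank to be known.

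**2.3.2. Tensor-based methods.** Lu et al. [16] extended the guarantee of [4] to convex TRPCA, again under joint incoherence. Zhou et al. [22] analyzed TLRR with a given dictionary. Ding et al. [7] gave tensor counterparts of [20, 21]. For computation they proposed a convex model with a predenoised dictionary, without bounding its recovery error.

## 3. Exact recovery by BTLRR

### 3.1. BTLRR for noiseless data

For a tensor $\mathcal A$, let $\operatorname{Sol}(\mathcal A)$ be the set of pairs $(\mathcal Z,\mathcal L)$ such that $\boldsymbol Z$ is symmetric and
$$
0\preceq\boldsymbol Z\preceq\boldsymbol A^\dagger\boldsymbol A,\qquad
\boldsymbol Z\boldsymbol A^\top\boldsymbol A=\boldsymbol A^\top\boldsymbol A\boldsymbol Z,\qquad
\mathcal L=\mathcal A*(\mathcal I-\mathcal Z)*\mathcal A^\dagger. \tag{3.1}
$$
The next statement is [7, Theorem 3.2] without the full-rank assumption. It follows directly from [20]; see Appendix A.

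**Proposition 3.1.** *The minimum of $\|\mathcal Z\|_*+\|\mathcal L\|_*$ subject to $\mathcal A=\mathcal A*\mathcal Z+\mathcal L*\mathcal A$ equals $\operatorname{rank}_a(\mathcal A)$, and the set of minimizers is $\operatorname{Sol}(\mathcal A)$. Consequently, $(\mathcal Z,\mathcal L,\mathcal E)$ solves (1.1) if and only if $(\mathcal Z,\mathcal L)\in\operatorname{Sol}(\mathcal X-\mathcal E)$ and $\mathcal X-\mathcal E$ minimizes*
$$f(\mathcal A)=\operatorname{rank}_a(\mathcal A)+\lambda\|\mathcal X-\mathcal A\|_1 .$$

**Remark 3.2.** In [7], the rank in (1.2) is the tubal rank. It must be replaced by the average rank. Take the $1\times1\times2$ tensor $\mathcal X=(2,1)$ and $\lambda=2/5$. With the tubal rank, (1.2) has the unique minimizer $\mathcal X$, which satisfies the full-rank assumption and has value $1$. However, $f((1,1))=9/10$, so the resulting triple does not solve (1.1).

### 3.2. BTLRR for noisy data

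We now state the main result.

**Theorem 3.3.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Put*
$$\Lambda=C_\varepsilon\log N\,(\log\log N)^3,\qquad \delta=1-2p-\varepsilon,$$
*and assume that $\delta>0$ and*
$$\max(\nu_1^2,\nu_2^2)\le1/\Lambda,\qquad \beta\le D/\Lambda. \tag{3.2}$$
*Then, with probability at least $1-N^{-10}$, the following statements hold simultaneously for all admissible $\mathcal E_0$, where $\mathcal X=\mathcal X_0+\mathcal E_0$.*

(i) *Every $\mathcal A$ with $\operatorname{rank}_a(\mathcal A)\le r+\|\mathcal A-\mathcal X_0\|_1/(\Lambda\beta)$ satisfies*
$$\|\mathcal X-\mathcal A\|_1\ge\|\mathcal E_0\|_1+\delta\|\mathcal A-\mathcal X_0\|_1. \tag{3.3}$$

(ii) *For every $\lambda$ with*
$$\Lambda\beta<1/\lambda<\delta D_\star, \tag{3.4}$$
*the set of global minimizers of (1.1) is exactly $\operatorname{Sol}(\mathcal X_0)\times\{\mathcal E_0\}$. Moreover, for all $\mathcal A$,*
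$$
f(\mathcal A)-f(\mathcal X_0)\ge\gamma\|\mathcal A-\mathcal X_0\|_1,\qquad
\gamma=\min\Big\{\frac1{\Lambda\beta}-\lambda,\ \delta\lambda-\frac1{D_\star}\Big\}>0. \tag{3.5}
$$

Appendix B contains the proof. Since $D_\star\ge D$, the range (3.4) contains the explicit range $\Lambda\beta<1/\lambda<\delta D$.

**Remark 3.4.** Adding an arbitrary tensor $\mathcal N$ to $\mathcal X$ changes $f$ by at most $\lambda\|\mathcal N\|_1$. By (3.5), every feasible triple of the perturbed problem whose objective is within $\zeta$ of the optimum satisfies
$$\|(\mathcal X+\mathcal N-\mathcal E)-\mathcal X_0\|_1\le(2\lambda\|\mathcal N\|_1+\zeta)/\gamma .$$
Also, if $\mathcal X_0$ satisfies the full-rank assumption of [7], then its tubal and average ranks agree. In that case (3.5) shows that $\mathcal X_0$ is the unique solution of the tubal-rank problem (1.2) as well.

### 3.3. Interpretation and optimality of the conditions

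Let $n=\min(n_1,n_2)$. The first condition in (3.2) holds when $\mu r\le n/\Lambda$. The second trades rank against error size. For example, let $n_1=n_2=n$ and $\hat\nu_1^2,\hat\nu_2^2=O(r/n)$, and let $\mathcal X_0$ have bounded condition number and entries of mean square one. Then every corrupted entry may have size of order $n/(\Lambda r^{3/2}\sqrt{n_3})$.

We say that *recovery fails* if, for some admissible $\mathcal E_0$, the tensor $\mathcal X_0$ is not the unique minimizer of $f$. For positive integers $m,r$ with $mr\le n$, define $\mathcal B_{m,r}$ as follows. Its first frontal slice has $r$ all-ones $m\times m$ blocks along the diagonal, starting at the upper left corner, and all other entries are zero. It has average rank $r$, $\nu_1^2=\nu_2^2=1/m$, and $D=m^2$.

**Theorem 3.5.** *Fix $p\in(0,1)$ and let $b=\lfloor\log n/(2\log(1/p))\rfloor$.*

(i) *If $p\ge1/2$, recovery fails with probability at least $1/2$ for every $\mathcal X_0$, $\beta$, and $\lambda$.*

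(ii) *For every $\mathcal X_0$, recovery fails if $1/\lambda>D_\star$.*

*Furthermore, with probability tending to one as $n\to\infty$, the following statements hold.*

(iii) *For every $\mathcal X_0$, recovery fails if $1/\lambda<b\beta$.*

(iv) *For $\mathcal X_0=\mathcal B_{m,r}$ with $\nu_1^2\ge1/b$, recovery fails for every $\beta$ and $\lambda$.*

(v) *For $\mathcal X_0=\mathcal B_{m,r}$ and $\beta>D/b$, recovery fails for every $\lambda$.*

Appendix C contains the proof. If $N\le n^{O(1)}$ and $p,\varepsilon$ are fixed, then $\Lambda/b=O((\log\log N)^3)$. Thus, for every clean tensor, the upper end of (3.4) is optimal up to the factor $\delta$ and the lower end is optimal up to $O((\log\log N)^3)$. Both conditions in (3.2) are optimal up to the latter factor in the worst case.

## 4. Refinement algorithm

For computation, Ding et al. [7, (3.8)] replace $\mathcal X-\mathcal E$ by a predenoised dictionary $\widetilde{\mathcal X}$ and solve the convex problem
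$$
\min_{\mathcal Z,\mathcal L}\ F(\mathcal Z,\mathcal L)=\|\mathcal Z\|_*+\|\mathcal L\|_*+\lambda\|\mathcal X-\widetilde{\mathcal X}*\mathcal Z-\mathcal L*\widetilde{\mathcal X}\|_1. \tag{4.1}
$$
We link this problem to (1.1) by updating the dictionary.

**Algorithm 4.1 (one refinement step).** Input: $\mathcal X$, $\widetilde{\mathcal X}$, and $\lambda$.

1. Take any minimizer of (4.1). Set $\mathcal A=\widetilde{\mathcal X}*\mathcal Z+\mathcal L*\widetilde{\mathcal X}$ and $\mathcal Y=\mathcal A-\widetilde{\mathcal X}$.
2. Set $\mathcal M=\big(\widetilde{\mathcal X}*\widetilde{\mathcal X}^\dagger*(\widetilde{\mathcal X}-\mathcal Y)*\widetilde{\mathcal X}^\dagger*\widetilde{\mathcal X}\big)^\dagger$.
3. Output the new dictionary $\widetilde{\mathcal X}^+=\mathcal A+\mathcal Y*\mathcal M*\mathcal Y$.

**Theorem 4.1.** *Suppose that statement (i) of Theorem 3.3 holds and that $1/\lambda<\delta D$. Put*
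$$K=25\,\frac{\lambda\sqrt{n_3}/\sigma+1/\sigma^2}{\delta\lambda-1/D},$$
*and let $0<d\le\min\{\sigma/6,\,1/(2K)\}$. Let $\widetilde{\mathcal X}$ be any tensor, possibly depending on the data, with $\operatorname{rank}_a(\widetilde{\mathcal X})\le r$ and $\|\widetilde{\mathcal X}-\mathcal X_0\|_1\le d$. Then*
$$\|\mathcal A-\mathcal X_0\|_1\le Kd^2,\qquad \|\widetilde{\mathcal X}^+-\mathcal X_0\|_1\le Kd^2,\qquad \operatorname{rank}_a(\widetilde{\mathcal X}^+)\le r .$$
*Hence the dictionary error after $t$ steps is at most $2^{-2^t}/K$.*

Appendix D contains the proof. It follows the pattern of Gauss–Newton convergence under sharp growth [3, 5], with (3.3) supplying the growth.

**Remark 4.2.** The second-order accuracy comes from the bilateral structure. If $\mathcal L=0$ is imposed, as in TLRR, the output lies in the range of $\widetilde{\mathcal X}$. Its error is then at least $\|(\mathcal I-\widetilde{\mathcal X}*\widetilde{\mathcal X}^\dagger)*\mathcal X_0\|$, which is in general of first order in $\widetilde{\mathcal X}-\mathcal X_0$.

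## 5. Conclusion

We have determined the global solutions of noisy BTLRR in terms of the clean tensor, under conditions that are nearly necessary. Two questions remain open. The first is whether the factor $(\log\log N)^3$ can be removed. The second is computational: Theorem 4.1 is local, and we do not claim a polynomial-time algorithm throughout the range (3.2).

## Appendix A. Proof of Proposition 3.1

We use the following result.

**Lemma A.1 ([20, Theorem 2]).** *Let $\boldsymbol A=\boldsymbol U\boldsymbol\Sigma\boldsymbol V^\top$ be the skinny SVD of a matrix. The minimizers of $\|\boldsymbol Z\|_*+\|\boldsymbol L\|_*$ subject to $\boldsymbol A=\boldsymbol{AZ}+\boldsymbol{LA}$ are exactly the pairs $\boldsymbol Z=\boldsymbol{VWV}^\top$, $\boldsymbol L=\boldsymbol U(\boldsymbol I-\boldsymbol W)\boldsymbol U^\top$ with $0\preceq\boldsymbol W\preceq\boldsymbol I$ and $\boldsymbol{W\Sigma}=\boldsymbol{\Sigma W}$. The minimum is $\operatorname{rank}(\boldsymbol A)$.*

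*Proof of Proposition 3.1.* The conditions of Lemma A.1 are the matrix form of (3.1). The tensor problem is the matrix problem restricted to block circulant variables, with the objective divided by $n_3$. The matrix minimizer $(\boldsymbol A^\dagger\boldsymbol A,0)$ is block circulant. Hence the tensor minimizers are exactly the block circulant matrix minimizers. Minimizing (1.1) first over $(\mathcal Z,\mathcal L)$ gives the last assertion. ∎

## Appendix B. Proof of Theorem 3.3

We must show that no difference $\mathcal A-\mathcal X_0$ with small excess rank concentrates on $\Omega$, except in a few slices. We append hidden slices to $\mathcal A$ and downweight a few observed ones so that the weighted leverage scores become small. We then bound the Gaussian width of the resulting class.

Several known ideas enter. The reweighting is a variant of the coherence-reducing reweighting of [6]. The nets use Maurey's empirical method [17] and entrywise sparsification [1], with magnitudes separated into scales in the spirit of [11]. The pairing estimate in Lemma B.4 is an elementary case of the moment bounds in [10].

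From now on we omit the symbol $*$. Put $\ell=\log N$. Fix an integer $q\ge1$ and a number $\tau>0$ such that, with $\eta=2^{-q}$,
$$\max(\nu_1^2,\nu_2^2)\le\eta,\qquad \tau\le\eta D. \tag{B.1}$$
Then $\eta\ge1/N$. Put $\kappa=34\eta$. For a bounded set $T$ in a Euclidean space, its Gaussian width is $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector.

**Lemma B.1 (standard tools).**

(a) *For finite $T$, the width $w(T)$ is within absolute constant factors of*
$$\inf\ \sup_{t\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}(t,T_s),$$
*where the infimum is over sets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$.*

(b) *If $T$ lies in the absolutely convex hull of $N$ vectors of norm at most $R$, then $w(T)\le CR\sqrt\ell$.*

(c) *Let $\mathbb G$ be a fixed set of tensors of Frobenius norm at most $R$, and let $x>0$. With probability at least $1-\exp(-x)$, all $\mathcal G\in\mathbb G$ satisfy*
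$$\sum_{e\in\Omega}|\mathcal G_e|\le p\|\mathcal G\|_1+Cw(\mathbb G)+R\sqrt{2x}.$$

*Proof.* Part (a) is Talagrand's majorizing measure theorem [18, Theorem 8.6.1]. Part (b) is the usual bound for a maximum of Gaussian variables.

For (c), let $S=\sup_{\mathcal G}\sum_e(1_{e\in\Omega}-p)|\mathcal G_e|$. Symmetrization and contraction [2, Lemma 11.4 and Theorem 11.6] give $\mathbb ES\le2\mathbb E\sup_{\mathcal G}\sum_e\epsilon_e\mathcal G_e\le Cw(\mathbb G)$, where the $\epsilon_e$ are independent random signs. The variable $S$ is a convex $R$-Lipschitz function of independent variables in $[0,1]$. By [2, Theorem 6.10], $\mathbb P(S>\mathbb ES+R\sqrt{2x})\le\exp(-x)$. ∎

We now introduce the hidden slices. Put $a_1=\max(1,\sqrt\eta/\hat\nu_1)$ and $a_2=\max(1,\sqrt\eta/\hat\nu_2)$. Then $a_1\nu_1\le\sqrt\eta$, $a_2\nu_2\le\sqrt\eta$, and $a_1\hat\nu_1\le1$.

Take weights $u\in(0,1]^{n_1}$ and $v\in(0,1]^{n_2}$. Let $\mathcal D_u$ have first frontal slice $\operatorname{diag}(\sqrt{u_i})$ and all other frontal slices zero, and define $\mathcal D_v$ likewise. Set
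$$
\mathcal J=\begin{bmatrix}\mathcal D_u\\a_1\mathcal P\end{bmatrix},\qquad
\mathcal K=\begin{bmatrix}\mathcal D_v\\a_2\mathcal Q\end{bmatrix},\qquad
\mathsf T\mathcal H=\mathcal J\mathcal H\mathcal K^\top .
$$
The map $\mathsf T$ is injective. Write $\mathsf T=\mathsf T_O+\mathsf T_H$, where $\mathsf T_O$ keeps the upper left block $\mathcal D_u\mathcal H\mathcal D_v$ and $\mathsf T_H$ keeps the other three blocks. By (2.1),
$$\|\mathsf T_H\mathfrak e_e\|_F^2\le3\eta. \tag{B.2}$$

For a tensor $\mathcal A$, define the orthogonal projections
$$\Pi_{\mathcal A}=(\mathcal{JA})(\mathcal{JA})^\dagger,\qquad \Gamma_{\mathcal A}=(\mathcal{KA}^\top)(\mathcal{KA}^\top)^\dagger .$$
They satisfy $\Pi_{\mathcal A}(\mathsf T\mathcal A)=\mathsf T\mathcal A=(\mathsf T\mathcal A)\Gamma_{\mathcal A}$. Call $\mathcal A$ *flat* for $(u,v)$ if
$$u_i[\Pi_{\mathcal A}]_{i,i,1}\le\kappa\quad(i\le n_1),\qquad v_j[\Gamma_{\mathcal A}]_{j,j,1}\le\kappa\quad(j\le n_2).$$
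For flat $\mathcal A$,
$$\|\Pi_{\mathcal A}(\mathsf T_O\mathfrak e_e)\|_F^2\le\kappa,\qquad \|(\mathsf T_O\mathfrak e_e)\Gamma_{\mathcal A}\|_F^2\le\kappa. \tag{B.3}$$
If $\alpha$ is a row belonging to the horizontal slice $i\le n_1$, then
$$[\Pi_{\mathcal A}]_{i,i,1}=\sup_{0\ne y\in\operatorname{range}\boldsymbol A}\frac{u_iy_\alpha^2}{\|\boldsymbol Jy\|^2}. \tag{B.4}$$
For $y\in\operatorname{range}\boldsymbol X_0$ we have $|y_\alpha|\le\nu_1\|y\|\le\sqrt\eta\|\boldsymbol Jy\|$. The same argument applies to the transpose, so $\mathcal X_0$ is flat for all weights.

**Lemma B.2.** *Let $\mathcal H=\mathcal A-\mathcal X_0$ and $h=\|\mathcal H\|_1$, and suppose that $\operatorname{rank}_a(\mathcal A)\le r+\eta h/\tau$. There are weights in $\{1,2^{-1},\dots,2^{-q}\}$ for which $\mathcal A$ is flat, and a set of at most $8h/\tau$ slices, such that every other slice has weight one and has $\ell_1$ norm at most $\tau$ in $\mathcal H$.*

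*Proof.* By transposition, it suffices to choose $u$ with at most $4h/\tau$ exceptional horizontal slices. At most $h/\tau$ horizontal slices of $\mathcal H$ have $\ell_1$ norm above $\tau$. Call the others *light*.

If $\mathcal A=0$, take all weights equal to one. Otherwise, let the columns of $\boldsymbol F$ be a basis of $\operatorname{range}\boldsymbol A$, and minimize
$$\phi(u)=\frac1{n_3}\log\det\big(\boldsymbol F^\top(\boldsymbol D_u^2+a_1^2\boldsymbol P)\boldsymbol F\big)+17\eta\sum_i\frac1{u_i}$$
over $(0,1]^{n_1}$. A minimizer exists because $\phi\to\infty$ as $\min_iu_i\to0$. With $l_i=[\Pi_{\mathcal A}]_{i,i,1}$, differentiation gives $u_i\,\partial_i\phi=l_i-17\eta/u_i$. At the minimizer, therefore, $u_il_i\le17\eta$, with equality if $u_i<1$. In the latter case, both $l_i$ and $u_i$ are at least $17\eta$.

We count the light slices with $u_i<1$. By (2.2), at most $2n_3h/D$ singular values of $\boldsymbol{PHQ}$ exceed $\sigma/2$. So there is a subspace $\mathbb S\subset\operatorname{range}\boldsymbol Q$ of dimension at least $n_3(r-2h/D)$ on which $\|\boldsymbol{PH}x\|\le\sigma\|x\|/2$. For $x\in\mathbb S$ and $y=\boldsymbol Ax$,
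$$\|\boldsymbol Py\|\ge\tfrac12\|\boldsymbol X_0x\|\ge\tfrac\sigma2\|x\| .$$
If the row $\alpha$ belongs to a light slice, then $\|x\|_\infty\le\nu_2\|x\|$ gives
$$|y_\alpha|\le\nu_1\|\boldsymbol X_0x\|+\tau\nu_2\|x\|\le2\Big(\nu_1+\frac{\tau\nu_2}\sigma\Big)\|\boldsymbol Py\|\le4\sqrt\eta\,\|\boldsymbol Jy\|.$$
Here we used $\nu_1\le a_1\sqrt\eta$ and $\tau\nu_2/\sigma\le\eta/\hat\nu_1\le a_1\sqrt\eta$.

Let $\boldsymbol\Pi^0$ be the orthogonal projection onto $\boldsymbol{JA}\mathbb S$, a space of the same dimension as $\mathbb S$. Its diagonal entries in light slices are at most $16\eta$. The projection $\boldsymbol\Pi_{\mathcal A}-\boldsymbol\Pi^0$ has trace at most
$$n_3\big(\operatorname{rank}_a(\mathcal A)-r+2h/D\big)\le3n_3\eta h/\tau .$$
Each light slice with $u_i<1$ contributes at least $n_3\eta$ to this trace. Hence there are at most $3h/\tau$ such slices.

Finally, round each $u_i$ down to a power of two. Unit weights are unchanged, and all weights remain at least $\eta$. By (B.4), $u_il_i$ at most doubles, so it is at most $\kappa$. ∎

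In the next three lemmas, the weights are fixed.

**Lemma B.3.** *Let $\mathcal A$ be flat and $\mathcal H=\mathcal A-\mathcal X_0$.*

(a) *We have $\|\mathsf T\mathcal H\|_F\le C\sqrt\eta\|\mathcal H\|_1$.*

(b) *Let $\mathcal G$ be obtained from $\mathcal H$ by setting some slices to zero, including all slices of weight below one. Then $\|\mathcal G\|_F^2\le8\kappa\|\mathcal G\|_{\rm sl}\|\mathcal H\|_1$.*

*Proof.* Put $\Pi=\Pi_{\mathcal X_0}$ and $\Gamma=\Gamma_{\mathcal A}$. Then
$$(\mathcal I-\Pi)(\mathsf T\mathcal H)(\mathcal I-\Gamma)=0. \tag{B.5}$$
Thus $\|\mathsf T\mathcal H\|_F\le\|\Pi(\mathsf T\mathcal H)\|_F+\|(\mathsf T\mathcal H)\Gamma\|_F$. Expanding $\mathcal H$ in unit tensors and using (B.2) and (B.3) proves (a).

For (b), put $\mathcal G'=\mathsf T_O\mathcal G$, which is $\mathcal G$ padded with zeros. By (B.5),
$$\|\mathcal G\|_F^2=\langle\mathsf T\mathcal H,\mathcal G'\rangle\le\|\mathcal H\|_1\,\big\|\mathcal J^\top(\Pi\mathcal G'+\mathcal G'\Gamma-\Pi\mathcal G'\Gamma)\mathcal K\big\|_\infty .$$
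The columns of $\boldsymbol{\Pi J}$ and $\boldsymbol{\Gamma K}$ have norm at most $\sqrt\kappa+\sqrt\eta\le2\sqrt\kappa$. So the entries of the third term are at most $4\kappa\|\mathcal G\|\le4\kappa\|\mathcal G\|_{\rm sl}$.

Next, $\mathcal G'\mathcal K=[\mathcal G;0]$, and the columns of $\boldsymbol\Pi$ indexed by observed rows of weight one have norm at most $\sqrt\kappa$. Hence the columns of $\boldsymbol\Pi\boldsymbol G'\boldsymbol K$ have norm at most $\sqrt\kappa\|\mathcal G\|_{\rm sl}$. The entries of the first term are therefore at most $2\kappa\|\mathcal G\|_{\rm sl}$. The second term is symmetric. ∎

For flat $\mathcal A$, define the seminorm
$$\|\mathcal W\|_{\mathcal A}=\sup_{\mathcal A'\ne\mathcal A,\ \mathcal A'\text{ flat}}\frac{|\langle\mathsf T(\mathcal A-\mathcal A'),\mathsf T_O\mathcal W\rangle|}{\|\mathsf T(\mathcal A-\mathcal A')\|_F}.$$

**Lemma B.4.** *If $\mathcal W$ has independent mean-zero entries, then $\mathbb E\|\mathcal W\|_{\mathcal A}\le C\sqrt{\eta q}\,(\mathbb E\|\mathcal W\|_F^2)^{1/2}$.*

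*Proof.* By symmetrization, conditioning, and Jensen's inequality, we may assume that $\mathcal W_e=\epsilon_ew_e$ with fixed numbers $w_e$ and independent random signs $\epsilon_e$. Put $\rho_i=\sum_{j,k}w_{ijk}^2$ and $\rho'_j=\sum_{i,k}w_{ijk}^2$. Let $\mathcal W_1$ keep the entries with $\rho_i\ge\rho'_j$. We bound $\|\mathcal W_1\|_{\mathcal A}$; the remaining entries are treated in the same way after transposition.

For $\Delta=\mathsf T(\mathcal A-\mathcal A')$ we have $\Delta(\mathcal I-\Gamma_{\mathcal A})=-(\mathsf T\mathcal A')(\mathcal I-\Gamma_{\mathcal A})$. Hence $\Delta=\Delta\Gamma_{\mathcal A}+\Pi_{\mathcal A'}\Delta(\mathcal I-\Gamma_{\mathcal A})$, and
$$\|\mathcal W_1\|_{\mathcal A}\le\|(\mathsf T_O\mathcal W_1)\Gamma_{\mathcal A}\|_F+\sup_{\mathcal A'\text{ flat}}\|\Pi_{\mathcal A'}(\mathsf T_O\mathcal W_1)\|_F. \tag{B.6}$$
By (B.3), the first term has second moment at most $\kappa\sum_ew_e^2$.

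For the second term, let $\boldsymbol\Pi'$ be the principal submatrix of $\boldsymbol\Pi_{\mathcal A'}$ on the observed rows, and put $\boldsymbol M=\boldsymbol D_u\boldsymbol\Pi'\boldsymbol D_u$. Then $0\preceq\boldsymbol M\preceq\boldsymbol I$, and its diagonal entries are at most $\kappa$. Let $\boldsymbol R$ be diagonal, with entry $\rho_i$ on the rows of slice $i$, and put $\boldsymbol B=(\boldsymbol R^\dagger)^{1/2}\boldsymbol W_1$. By the choice of $\mathcal W_1$, all rows and columns of $\boldsymbol B$ have norm at most one. Since $x\le2q+(2q)^{1-q}x^q$ for $x\ge0$,
$$
\begin{aligned}
n_3\|\Pi_{\mathcal A'}(\mathsf T_O\mathcal W_1)\|_F^2
&\le\operatorname{tr}\big(\boldsymbol M\boldsymbol R^{1/2}\boldsymbol{BB}^\top\boldsymbol R^{1/2}\big)\\
&\le2q\kappa\operatorname{tr}\boldsymbol R+(2q)^{1-q}\operatorname{tr}\big(\boldsymbol R(\boldsymbol{BB}^\top)^q\big).
\end{aligned}\tag{B.7}
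$$
The right side does not depend on $\mathcal A'$.

We claim that $\mathbb E[(\boldsymbol{BB}^\top)^q]_{\alpha\alpha}\le q^q$. Expand this entry over closed walks of length $2q$ from $\alpha$ in the bipartite graph of rows and columns. Label each edge by its tensor position. Edges with the same label carry the same entry of $\boldsymbol B$, and each label occurs at most once at any vertex. A walk has nonzero expectation only if its steps can be paired so that paired steps have equal labels. Its contribution is then the product of one squared entry for each pair.

Fix a pairing and sum over all compatible walks, closed or not. At the first step of a pair, the squared entries on the available edges sum to at most one. At the second step, at most one edge has the required label. So each pairing contributes at most one. There are $(2q-1)!!\le q^q$ pairings, which proves the claim.

The right side of (B.7) therefore has expectation at most $2q(\kappa+2^{-q})\operatorname{tr}\boldsymbol R=70q\eta\,n_3\sum_ew_e^2$. Substituting into (B.6) completes the proof. ∎

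**Lemma B.5.** *For $h>0$, let $\mathbb H=\{\mathcal A-\mathcal X_0:\ \mathcal A\text{ flat},\ \|\mathcal A-\mathcal X_0\|_1\le h\}$. Then $w(\mathsf T\mathbb H)\le C\sqrt{\eta q^3\ell}\,h$.*

*Proof.* We may replace $\mathbb H$ by a finite subset containing $0$. By (B.2) and Lemma B.1(a),(b), there are sets $T_s$ with $|T_s|\le2^{2^s}$ such that $d_s(\mathcal H)=\operatorname{dist}(\mathsf T_H\mathcal H,T_s)$ satisfies
$$\sum_s2^{s/2}d_s(\mathcal H)\le C\sqrt{\eta\ell}\,h\qquad(\mathcal H\in\mathbb H). \tag{B.8}$$

*Step 1: sparse descriptions.* Fix $\mathcal H=\mathcal A-\mathcal X_0\in\mathbb H$. Let $x_1\ge x_2\ge\cdots$ be the absolute values of its entries, followed by zeros. For $m\in\{1,2,4,\dots\}$, put
$$S_m=\sum_{m<i\le m/\eta}x_i,\qquad R_m=\Big(\sum_{i>m/\eta}x_i^2\Big)^{1/2}.$$
Keep the $m$ largest entries and discard those beyond rank $m/\eta$. Keep each nonzero entry in between independently with probability $\pi_e=\min(1,m|\mathcal H_e|/S_m)$, and divide it by $\pi_e$ if it is kept.

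The sampling error $\mathcal W$ on this middle range has independent mean-zero entries, and $\mathbb E\|\mathcal W\|_F^2\le S_m^2/m$. On average, at most $m$ middle entries are kept. By Lemma B.4 and Markov's inequality, some outcome keeps at most $3m$ of them and satisfies
$$\|\mathcal W\|_{\mathcal A}\le C\sqrt{\eta q/m}\,S_m .$$
All kept entries have absolute value at most $h$. Round them toward zero to multiples of $h/(Nm)$. Since $\eta\ge1/N$, we obtain
$$\mathcal Y=\mathcal H+\mathcal W+\mathcal R,\qquad \|\mathcal R\|_F\le R_m+\sqrt\eta\,h/m .$$
As $\mathcal H$ varies, the number of possible $\mathcal Y$ is at most $(3N^2m)^{\min(4m,N)}\le N^{16m}$. For $m>N$, this bound uses $m^N\le N^m$.

*Step 2: nets.* Let $s_0$ be the least integer with $2^{s_0}\ge16\log_2N$. For $s\ge s_0$, put $m=2^{s-s_0}$. There are at most $2^{2^{s+1}}$ points $z=\mathsf T_O\mathcal Y+y$ with $\mathcal Y$ as above and $y\in T_s$. For each such $z$, choose a nearest point of $\mathsf T\mathbb H$, and let $T'_{s+1}$ be the set of chosen points. For $s\le s_0$, put $T'_s=\{0\}$.

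Let $t=\mathsf T\mathcal H$. Form $z$ from the description $\mathcal Y$ of $\mathcal H$ and a point $y\in T_s$ nearest to $\mathsf T_H\mathcal H$. Let $t'$ be the point chosen for $z$. The inequality $\|t'-z\|_F\le\|t-z\|_F$ gives $\|t'-t\|_F^2\le2\langle t'-t,z-t\rangle$. Since $t'-t=\mathsf T(\mathcal A'-\mathcal A)$ with $\mathcal A'$ flat,
$$\operatorname{dist}(t,T'_{s+1})\le2\big(\|\mathcal W\|_{\mathcal A}+\|\mathcal R\|_F+d_s(\mathcal H)\big). \tag{B.9}$$

*Step 3: summation.* Use Lemma B.3(a) for $s\le s_0$, and (B.8) and (B.9) for the other levels. This gives
$$\sum_s2^{s/2}\operatorname{dist}(t,T'_s)\le C\sqrt{\eta\ell}\,h+C\sqrt\ell\sum_m\big(\sqrt{\eta q}\,S_m+\sqrt m\,R_m\big).$$
Each $x_i$ occurs in at most $q$ of the sums $S_m$, so $\sum_mS_m\le qh$. Also $R_m\le\sum_{m'\ge m/\eta}\sqrt{m'}\,x_{m'}$, where $m'$ runs over powers of two. Hence
$$\sum_m\sqrt m\,R_m\le C\sqrt\eta\sum_{m'}m'x_{m'}\le C\sqrt\eta\,h .$$
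Lemma B.1(a) completes the proof. ∎

We now pass from fixed weights to all competitors.

**Proposition B.6.** *There is an absolute constant $C_0$ such that, under (B.1), the following holds with probability at least $1-N^{-10}$. Let $\mathcal H=\mathcal A-\mathcal X_0$ and $h=\|\mathcal H\|_1$, where $\mathcal A$ is any tensor with $\operatorname{rank}_a(\mathcal A)\le r+\eta h/\tau$. Then one can set at most $8h/\tau$ slices of $\mathcal H$ to zero so that the resulting tensor $\mathcal G$ satisfies*
$$\sum_{e\in\Omega}|\mathcal G_e|\le\big(p+C_0\sqrt{\eta q^3\ell}\,\big)h. \tag{B.10}$$

*Proof.* The case $h=0$ is trivial. If $h>N\tau$, set all horizontal slices to zero. Two ranges remain.

*Case 1: $\tau/N^3<h\le N\tau$.* Cover this range by $\lceil4\log_2N\rceil$ intervals $(h'/2,h']$, and fix one of them. A *pattern* is a set of at most $8h'/\tau$ slices, each with a weight in $\{1,\dots,2^{-q}\}$; all other slices have weight one. Since $q\le\log_2N$, the number of patterns is at most
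$$\big(1+(n_1+n_2)(q+1)\big)^{\lfloor8h'/\tau\rfloor}\le N^{24h'/\tau}.$$

Fix a pattern and take the set $\mathbb H$ of Lemma B.5 with radius $h'$. Set the slices of the pattern to zero in each element of $\mathbb H$, and let $\mathbb G$ consist of the resulting tensors with $\|\mathcal G\|_{\rm sl}\le\tau$. The set $\mathbb G$ is contained in a coordinate projection of $\mathsf T\mathbb H$, so $w(\mathbb G)\le C\sqrt{\eta q^3\ell}\,h'$. By Lemma B.3(b), its radius $R$ satisfies $R^2\le8\kappa h'\min(h',\tau)$.

Apply Lemma B.1(c) with $x=(24h'/\tau+12)\ell$. Then $R\sqrt{2x}\le C\sqrt{\eta\ell}\,h'$. After a union bound over patterns, the failure probability for this interval is at most $N^{-12}$. By Lemma B.2, every relevant $\mathcal A$ gives an element of one of these sets $\mathbb G$. Since $h'<2h$, (B.10) follows.

*Case 2: $0<h\le\tau/N^3$.* Here $\eta h/\tau<1/n_3$, so $\operatorname{rank}_a(\mathcal A)\le r$. Also $h\le\sigma/N^2$, because $\tau\le D\le N\sigma$. The block $\boldsymbol{PAQ}$ thus has $n_3r$ singular values of size at least $\sigma/2$, and its Schur complement in $\boldsymbol A$ vanishes. Consequently,
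$$\mathcal H^\perp:=(\mathcal I-\mathcal P)\mathcal H(\mathcal I-\mathcal Q)=(\mathcal I-\mathcal P)\mathcal H(\mathcal{PAQ})^\dagger\mathcal H(\mathcal I-\mathcal Q),$$
and $\|\mathcal H^\perp\|_F\le\sqrt N\cdot2h^2/\sigma\le2hN^{-3/2}$.

By (2.1), $(\mathcal H-\mathcal H^\perp)/h$ lies in the absolutely convex hull of $N$ fixed tensors of norm at most $2\sqrt\eta$. So the set of all $\mathcal H/h$ in this case has width at most $C\sqrt{\eta\ell}$ and radius at most $C\sqrt\eta$. Lemma B.1(c) with $x=12\ell$ gives (B.10) with $\mathcal G=\mathcal H$.

The total failure probability is at most $(4\log_2N+2)N^{-12}\le N^{-10}$. ∎

*Proof of Theorem 3.3.* Choose $\eta=2^{-q}$ with $32/(\varepsilon\Lambda)\le\eta<64/(\varepsilon\Lambda)$, and put $\tau=\eta\Lambda\beta$. For large $C_\varepsilon$ we have $q\ge1$, and (3.2) implies (B.1). Since $\log\ell\ge1$,
$$q\le\log_2\Lambda\le2(4+\log C_\varepsilon)\log\ell,\qquad\text{so}\qquad \eta q^3\ell\le\frac{512(4+\log C_\varepsilon)^3}{\varepsilon C_\varepsilon}.$$
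Choose $C_\varepsilon$ so large that $C_0\sqrt{\eta q^3\ell}\le\varepsilon/4$. We work on the event of Proposition B.6, which depends on neither $\mathcal E_0$ nor $\lambda$.

Let $\mathcal A$ be as in (i), and put $\mathcal H=\mathcal A-\mathcal X_0$ and $h=\|\mathcal H\|_1$. Since $\eta/\tau=1/(\Lambda\beta)$, Proposition B.6 applies. The slices that it removes carry at most $8\beta h/\tau\le\varepsilon h/4$ of the $\ell_1$ mass of $\mathcal E_0$. Therefore
$$\sum_e\min\big(|\mathcal H_e|,|[\mathcal E_0]_e|\big)\le(p+\varepsilon/2)h .$$
Summing the scalar inequality $|x-y|-|x|\ge|y|-2\min(|x|,|y|)$ over the entries gives (3.3).

For (ii), let $\mathcal A$ be arbitrary. If it satisfies the rank condition in (i), then (3.3) and the definition of $D_\star$ give
$$f(\mathcal A)-f(\mathcal X_0)\ge(\delta\lambda-1/D_\star)h .$$
Otherwise, the triangle inequality gives
$$f(\mathcal A)-f(\mathcal X_0)\ge\big(1/(\Lambda\beta)-\lambda\big)h .$$
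This proves (3.5). Hence $\mathcal X_0$ is the unique minimizer of $f$, and Proposition 3.1 gives the solution set of (1.1). ∎

## Appendix C. Proof of Theorem 3.5

*Proof.* (i) Let $\mathcal E_0$ be the restriction of $t\mathcal X_0$ to $\Omega$, with $t>0$ small enough that it is admissible. Then $f((1+t)\mathcal X_0)\le f(\mathcal X_0)$ whenever $\Omega$ carries at least half of $\|\mathcal X_0\|_1$. This has probability at least $1/2$, by symmetry when $p=1/2$ and by monotonicity when $p>1/2$.

(ii) Take $\mathcal E_0=0$ and use the definition of $D_\star$.

For the remaining parts, consider the number of indices $j$ such that $(i,j,1)\in\Omega$ for all $i\le b$. It is binomial with mean $n_2p^b\ge\sqrt n$, so it is at least $b$ with probability tending to one. On this event, $\Omega$ contains a $b\times b$ block in the first $b$ rows of the first frontal slice. Let $\mathcal E^\circ$ equal $\beta/b$ on this block and zero elsewhere. It is admissible, has average rank one, and satisfies $\|\mathcal E^\circ\|_1=b\beta$.

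(iii) With $\mathcal E_0=\mathcal E^\circ$, we get $f(\mathcal X)\le r+1<r+\lambda b\beta=f(\mathcal X_0)$.

(iv) Here $m\le b$. Let $\mathcal E_0$ equal $\beta/m$ on the first $m$ entries of one column of the block and zero elsewhere. It lies in the range of $\mathcal X_0$, so $f(\mathcal X)\le r<f(\mathcal X_0)$.

(v) Take $\mathcal E_0=\mathcal E^\circ$, and obtain $\mathcal A$ from $\mathcal X$ by subtracting one all-ones block of $\mathcal X_0$. Then $\operatorname{rank}_a(\mathcal A)\le r$ and $\|\mathcal X-\mathcal A\|_1=m^2=D<b\beta$. Hence $f(\mathcal A)<f(\mathcal X_0)$. ∎

## Appendix D. Proof of Theorem 4.1

*Proof.* Put
$$\Delta=\widetilde{\mathcal X}-\mathcal X_0,\quad c=\operatorname{tr}(\mathcal X_0^\dagger\Delta),\quad \theta=\frac{\lambda\sqrt{n_3}}\sigma+\frac1{\sigma^2},\quad \gamma'=\delta\lambda-\frac1D .$$
Then $K=25\theta/\gamma'$ and $\sqrt{n_3}/\sigma\le\theta/\gamma'$. For any $\mathcal M$, the product $\mathfrak e_e\mathcal M\mathfrak e_{e'}$ consists of one shifted tube of $\mathcal M$. Hence, for any $\mathcal Y$,
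$$\|\mathcal{YMY}\|_1\le\sqrt{n_3}\,\|\mathcal M\|\,\|\mathcal Y\|_1^2. \tag{D.1}$$

Since $\|\Delta\|\le\sigma/6$, the dictionary has average rank $r$, and $\|\widetilde{\mathcal X}^\dagger\|\le6/(5\sigma)$. Wedin's inequality [19] states that $\|\boldsymbol A^\dagger-\boldsymbol B^\dagger\|\le3\max(\|\boldsymbol A^\dagger\|,\|\boldsymbol B^\dagger\|)^2\|\boldsymbol A-\boldsymbol B\|$. It gives $\|\widetilde{\mathcal X}^\dagger-\mathcal X_0^\dagger\|\le5d/\sigma^2$.

*Step 1: a comparison point.* Let $\mathcal Z_0=\frac12(\mathcal Q-\mathcal X_0^\dagger\Delta)$ and $\mathcal L_0=\frac12(\mathcal P-\Delta\mathcal X_0^\dagger)$. Expanding the products gives
$$\widetilde{\mathcal X}\mathcal Z_0+\mathcal L_0\widetilde{\mathcal X}=\mathcal X_0-\Delta\mathcal X_0^\dagger\Delta .$$
By (D.1), this tensor is within $\sqrt{n_3}d^2/\sigma<d$ of $\mathcal X_0$ in the $\ell_1$ norm.

Both $2\mathcal Z_0$ and $2\mathcal L_0$ have average rank at most $r$ and squared Frobenius norm at most $r-2c+d^2/\sigma^2$. Applying $x\le(1+x^2)/2$ to their nonzero singular values gives
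$$F(\mathcal Z_0,\mathcal L_0)\le f(\mathcal X_0)-c+\theta d^2. \tag{D.2}$$

*Step 2: a local lower bound.* Take any $(\mathcal Z,\mathcal L)$, and define $\mathcal A,\mathcal Y,\mathcal M,\widetilde{\mathcal X}^+$ by the formulas of Algorithm 4.1. Suppose that $h=\|\mathcal A-\mathcal X_0\|_1\le d$. Then $\|\mathcal Y\|_*\le\|\mathcal Y\|_1\le2d$. Using (2.2),
$$\|\mathcal Z\|_*+\|\mathcal L\|_*\ge\operatorname{tr}(\widetilde{\mathcal X}^\dagger\mathcal A)=r+\operatorname{tr}(\widetilde{\mathcal X}^\dagger\mathcal Y)\ge r-c-\frac hD-\frac{10d^2}{\sigma^2}.$$

In singular bases of the dictionary, $\widetilde{\boldsymbol X}=\operatorname{diag}(\boldsymbol\Sigma,0)$, and the lower right block of $\boldsymbol Y$ vanishes. The only nonzero block of $\boldsymbol M$ is $(\boldsymbol\Sigma-\boldsymbol Y_{11})^{-1}$, whose norm is at most $1/(\sigma-3d)\le2/\sigma$. Block multiplication gives
$$\widetilde{\boldsymbol X}^+=\begin{bmatrix}\boldsymbol\Sigma\\\boldsymbol Y_{21}\end{bmatrix}(\boldsymbol\Sigma-\boldsymbol Y_{11})^{-1}\begin{bmatrix}\boldsymbol\Sigma&\boldsymbol Y_{12}\end{bmatrix}.$$
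Thus $\operatorname{rank}_a(\widetilde{\mathcal X}^+)\le r$. By (D.1), $\|\widetilde{\mathcal X}^+-\mathcal A\|_1\le8\sqrt{n_3}d^2/\sigma$. Applying (3.3) to $\widetilde{\mathcal X}^+$ yields
$$\|\mathcal X-\mathcal A\|_1\ge\|\mathcal E_0\|_1+\delta h-16\sqrt{n_3}d^2/\sigma .$$
Combining the two lower bounds,
$$F(\mathcal Z,\mathcal L)\ge f(\mathcal X_0)-c+\gamma'h-16\theta d^2. \tag{D.3}$$

*Step 3: convexity.* On the segment from $(\mathcal Z_0,\mathcal L_0)$ to a minimizer, we have $F\le F(\mathcal Z_0,\mathcal L_0)$. At any point of this segment with $h\le d$, (D.2) and (D.3) give $h\le17\theta d^2/\gamma'<d$. Since $h$ is continuous and starts below $d$, it never reaches $d$. The minimizer therefore satisfies $h\le17\theta d^2/\gamma'$, and
$$\|\widetilde{\mathcal X}^+-\mathcal X_0\|_1\le h+8\sqrt{n_3}d^2/\sigma\le Kd^2 .$$
The bound after $t$ steps follows by induction from $Kd\le1/2$. ∎
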